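# Understanding Head Averaging in Federated Regression through a Completed Square: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated regression with a shared linear head, local optimality determines each client's head only through its Gram matrix. Ma and Obuchi (2026) showed that if every client returns its optimal head nearest to the broadcast, the shared Gram matrix converges to the Bures–Wasserstein barycenter of the clients' optimal Gram matrices. Their proof invokes a convergence theorem from optimal transport. We prove the full statement from two elementary facts. One completed square gives the nearest head, the optimality of a fixed point, and its uniqueness. One Cauchy–Schwarz estimate shows that a nearly singular head must take a long step, whereas the steps tend to zero. Existence of the barycenter is a conclusion of the argument. The proof uses no determinants, derivatives, operator monotonicity or concavity, fixed-point theorems, or optimal transport theory. The same two facts also give a linear convergence rate that does not depend on the dimension.

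## 1 Introduction

A federated server averages the parameters that its clients return. When a local objective has many minimizers, the average depends on which ones are returned. Ma and Obuchi (2026) study this issue for multivariate regression in the unconstrained feature model (UFM). There, the optimal heads of client $m$ are all the matrices $U$ with $UU^\top=A_m$, for a positive-definite matrix $A_m$. Their selection rule takes the one nearest to the broadcast head. Their main result, Theorem 1, says that the Gram matrix of the shared head then converges to the Bures–Wasserstein (BW) barycenter of the $A_m$ from every nonsingular start.

Their proof solves a Procrustes problem by a singular value decomposition and recognizes the resulting recursion as the iteration of Álvarez-Esteban et al. (2016). Existence, uniqueness and convergence are then imported from the literature. That the iteration decreases the barycenter objective is only a variance identity. The real work is to show that the iterates do not approach singular matrices, and that a nonsingular fixed point is the unique global minimizer.

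We settle each of these points in a few lines. For the first, we observe that an invariant set of well-conditioned matrices, which earlier proofs construct with determinants, is unnecessary. The shared heads $W_t$ satisfy

$$
\sigma_{\min}(W_t)+\|W_{t+1}-W_t\|_F\ \ge\ \ell
$$

for a constant $\ell>0$, so vanishing steps already exclude degeneration. For the second, we solve the Procrustes problem by completing a square. The same square, averaged over the clients, is exactly the amount by which any competitor's objective exceeds that of a fixed point.

Sections 4.1–4.3 contain the whole proof. Section 4.4 records a convergence rate, which the proof of the theorem does not use.

## 2 Related work

**Convergence of the barycenter iteration.** Agueh and Carlier (2011) characterized Gaussian barycenters using duality and Brouwer's theorem. Álvarez-Esteban et al. (2016) proved convergence of the iteration through optimal transport, and Zemel and Panaretos (2019) connected it to Procrustes analysis. Bhatia et al. (2019) gave a treatment by matrix analysis, which Brahmachari et al. (2025) simplified and generalized. These last two are the closest earlier proofs. Sra (2026) extends the analysis to a family of distances, again using convexity, differentiation and a determinant bound.

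We keep the outline of Álvarez-Esteban et al., namely descent followed by identification of the limit points. We also keep their variance inequality (their Proposition 3.3), in the form for matrix factors that Afham (2026) uses. The remaining ingredients change as follows.

| Step | Bhatia et al. | Brahmachari et al. | This paper |
|---|---|---|---|
| Comparing matrix factors | Polar decomposition | Trace-norm Hölder inequality | Identity (8) |
| Relating fixed points to minimizers | Derivative of the matrix square root | Fréchet derivative | Identity (8) |
| Uniqueness | Strict concavity of $\operatorname{tr}X^{1/2}$, from operator concavity | A cited strong-convexity theorem | Identity (8) |
| Excluding singular limits | Determinant bound | Operator Jensen inequality, operator monotonicity, determinant bound | Cauchy–Schwarz |
| Existence of a nonsingular minimizer | Brouwer's theorem | A cited support condition | No separate step |

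**Quadratic certificates and eigenvalue bounds.** Our square is the remainder in the classical variational formula for the fidelity (Alberti, 1983; Bhatia et al., 2019, Theorem 2). Certifying optimality by positive-definite maps that average to the identity goes back to Knott and Smith (1994) and Rüschendorf and Uckelmann (2002). Chewi et al. (2020) obtain quadratic growth from a remainder of this kind. The eigenvalue bound that our Lemma 2 gives at an exact fixed point is also known (Altschuler et al., 2021). We use a version that holds at every head, with the step length as its error term.

**Convergence rates.** The unit-step rates of Chewi et al. (2020) and Brahmachari et al. (2025) depend on the dimension in general. Dimension-free rates are known with small steps (Altschuler et al., 2021) and with eigenvalue clipping (Afham, 2026). Section 5.4 of the preprint arXiv:2612.34120 gives one for the unmodified unit step of a closely related block-diagonal iteration. We therefore claim no priority for a dimension-free rate, and include ours to show that the simplification retains quantitative information.

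## 3 Formulation

**Notation.** We write $\|\cdot\|$ for the Frobenius norm of a matrix or the Euclidean norm of a vector, and $\langle U,Z\rangle=\operatorname{tr}(UZ^\top)$. The notation $G\succ0$ means that $G$ is symmetric and positive definite.

**The federated UFM.** We use the model of Ma and Obuchi (2026). Client $m\in\{1,\dots,M\}$ has targets $Y_m\in\mathbb R^{C\times N_m}$ with sample mean $\mu_m$ and covariance $\Sigma_m=Y_mY_m^\top/N_m-\mu_m\mu_m^\top$. Its weight is $p_m>0$, with $\sum_mp_m=1$. Its objective in the head $W\in\mathbb R^{C\times P}$, bias $b$ and free features $H$ is

$$
\mathcal L_m=\frac1{2N_m}\|WH+b\mathbf 1^\top-Y_m\|^2+\frac{\lambda_H}{2N_m}\|H\|^2+\frac{\lambda_W}2\|W\|^2,
\qquad \lambda_H,\lambda_W>0.
$$

The *fully active regime* means that $P\ge C$ and $\lambda_{\min}(\Sigma_m)>\lambda_H\lambda_W$ for all $m$. In this regime,

$$
A_m:=\sqrt{\lambda_H/\lambda_W}\,\Sigma_m^{1/2}-\lambda_HI\succ0 .
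$$

Ma and Obuchi call this matrix $G_m$. We reserve the letter $G$ for the shared Gram matrix.

**Local optima.** Put $B=WW^\top+\lambda_HI$. Solving the ridge regression in $H$ leaves

$$
\min_H\mathcal L_m=\frac{\lambda_W}2\|B^{-1/2}(WW^\top-A_m)\|^2+\frac{\lambda_H}2\|B^{-1/2}(b-\mu_m)\|^2+\text{const}.
$$

The optimal pairs $(W,b)$ are thus those with $WW^\top=A_m$ and $b=\mu_m$, as found by Andriopoulos et al. (2024). From here on, we use only that $A_m\succ0$.

**Selection and averaging.** Given a broadcast $W$, client $m$ selects

$$
\Pi_m(W)=\operatorname*{arg\,min}_{U\in\mathbb R^{C\times P}:\ UU^\top=A_m}\|U-W\|^2. \tag{1}
$$

The server averages the returned heads and biases with weights $p_m$ to obtain $(W_{t+1},b_{t+1})$. We write $G_t=W_tW_t^\top$ and $\mu_g=\sum_mp_m\mu_m$.

**The barycenter objective.** For $G,A\succ0$, define

$$
d_{\rm BW}^2(G,A)=\operatorname{tr}G+\operatorname{tr}A-2\operatorname{tr}\big[(G^{1/2}AG^{1/2})^{1/2}\big],
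\qquad
V(G)=\sum_mp_m\,d_{\rm BW}^2(G,A_m). \tag{2}
$$

A BW barycenter is a minimizer of $V$ over the positive-definite matrices. We assume no property of $d_{\rm BW}$ beyond this formula. The barycenter equation is

$$
G=\sum_mp_m(G^{1/2}A_mG^{1/2})^{1/2}. \tag{3}
$$

## 4 Theoretical analysis

For $G\succ0$, define

$$
T_m(G)=G^{-1/2}(G^{1/2}A_mG^{1/2})^{1/2}G^{-1/2},
\qquad
S(G)=\sum_mp_mT_m(G). \tag{4}
$$

These matrices are positive definite and depend continuously on $G$. Equation (3) is equivalent to $S(G)=I$. With $T=T_m(G)$, direct multiplication gives

$$
TGT=A_m,\qquad\text{that is,}\qquad G=T^{-1}A_mT^{-1}, \tag{5}
$$

and cyclicity of the trace gives

$$
d_{\rm BW}^2(G,A_m)=\operatorname{tr}G+\operatorname{tr}A_m-2\operatorname{tr}(TG). \tag{6}
$$

### 4.1 Selecting the head and identifying the barycenter

The first lemma solves the client's problem and the barycenter problem with one identity.

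**Lemma 1 (Nearest head and optimality of a fixed point).** *Let $G\succ0$.*

*(i) If $WW^\top=G$, then (1) has the unique solution $\Pi_m(W)=T_m(G)W$, and its minimum value is $d_{\rm BW}^2(G,A_m)$.*

*(ii) If $S(G)=I$, then $V(X)>V(G)$ for every positive-definite $X\ne G$. In particular, $S(G)=I$ has at most one positive-definite solution.*

*Proof.* Let $T=T_m(G)$, let $UU^\top=A_m$, and let $Z$ be any matrix of the same size as $U$. By (5), $\operatorname{tr}(T^{-1}A_m)=\operatorname{tr}(TG)$, so

$$
\|T^{-1/2}(U-TZ)\|^2=\operatorname{tr}(TG)-2\langle U,Z\rangle+\operatorname{tr}(TZZ^\top). \tag{7}
$$

Subtract this from $\|U-Z\|^2=\operatorname{tr}A_m-2\langle U,Z\rangle+\operatorname{tr}(ZZ^\top)$ and use (6) to obtain

$$
\|U-Z\|^2=d_{\rm BW}^2(G,A_m)+\operatorname{tr}\big[(I-T)(ZZ^\top-G)\big]+\|T^{-1/2}(U-TZ)\|^2. \tag{8}
$$

(i) Take $Z=W$. The trace term is zero. The last term is zero exactly when $U=TW$, which is feasible by (5).

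(ii) Take $Z=X^{1/2}$ and $U=T_m(X)X^{1/2}$. By (i), applied to square matrices, the left side of (8) is $d_{\rm BW}^2(X,A_m)$. Average over $m$. The trace terms cancel because $S(G)=I$, leaving

$$
V(X)=V(G)+\sum_mp_m\big\|T_m(G)^{-1/2}\big(T_m(X)-T_m(G)\big)X^{1/2}\big\|^2. \tag{9}
$$

If the sum is zero, then $T_m(X)=T_m(G)$, and (5) gives $X=G$. ∎

### 4.2 The step length near singular heads

By Lemma 1(i), one round sends $W$ to $S(WW^\top)W$. The second lemma shows that this step cannot be short when $W$ is nearly singular. Put

$$
\ell_m=\sqrt{\lambda_{\min}(A_m)},\qquad \ell=\sum_mp_m\ell_m>0 .
$$

**Lemma 2 (Step-length bound).** *Let $G=WW^\top\succ0$ and $\sigma=\sqrt{\lambda_{\min}(G)}$. Then*

$$
\|S(G)W-W\|\ \ge\ \sigma\,\|S(G)-I\|\ \ge\ \ell-\sigma. \tag{10}
$$

*Proof.* The first inequality holds because $WW^\top\succeq\sigma^2I$. For the second, let $v$ be a unit vector and $T=T_m(G)$. By (5), $v^\top Gv\ge\ell_m^2\|T^{-1}v\|^2$. Cauchy–Schwarz, applied twice, then gives

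$$
(v^\top Tv)\sqrt{v^\top Gv}\ \ge\ \ell_m\,(v^\top Tv)(v^\top T^{-1}v)\ \ge\ \ell_m. \tag{11}
$$

Choose $v$ with $v^\top Gv=\sigma^2$ and average over $m$ to get $\sigma\,v^\top S(G)v\ge\ell$. Hence $\sigma\|S(G)-I\|\ge\sigma\,v^\top(S(G)-I)v\ge\ell-\sigma$. ∎

### 4.3 Convergence of the shared Gram matrix

We can now prove Theorem 1 of Ma and Obuchi (2026).

**Theorem 1 (Convergence to the BW barycenter).** *Assume the fully active regime and $G_0\succ0$, and let client $m$ return $(\Pi_m(W_t),\mu_m)$ in each round $t$. Then $b_t=\mu_g$ for $t\ge1$. All the $G_t$ are positive definite and satisfy*

$$
G_{t+1}=G_t^{-1/2}\Big[\sum_mp_m(G_t^{1/2}A_mG_t^{1/2})^{1/2}\Big]^2G_t^{-1/2}. \tag{12}
$$

*The function $V$ has a unique positive-definite minimizer $G_\star$, which is also the unique positive-definite solution of (3). For every such initialization, $G_t\to G_\star$.*

*Proof.* The returned biases average to $\mu_g$. By Lemma 1(i) and induction, $W_{t+1}=S(G_t)W_t$ and $G_{t+1}=S(G_t)G_tS(G_t)\succ0$. Substituting (4) gives (12).

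Put $U_m=\Pi_m(W_t)$ and $\delta_t=\|W_{t+1}-W_t\|$. Since $W_{t+1}$ is the weighted mean of the $U_m$, Lemma 1(i) at $W_t$ and at $W_{t+1}$ gives

$$
V(G_t)=\sum_mp_m\|U_m-W_t\|^2=\delta_t^2+\sum_mp_m\|U_m-W_{t+1}\|^2\ \ge\ \delta_t^2+V(G_{t+1}). \tag{13}
$$

Thus $V(G_t)$ is nonnegative and nonincreasing, and $\delta_t\to0$. Lemma 2 now gives first $\liminf_t\lambda_{\min}(G_t)\ge\ell^2$, and then $S(G_t)\to I$.

The sequence $(G_t)$ is bounded because $\|W_{t+1}\|\le\sum_mp_m\sqrt{\operatorname{tr}A_m}$, so it has a limit point. Every limit point $G$ satisfies $G\succeq\ell^2I$, and hence $S(G)=I$ by continuity. By Lemma 1(ii), this equation has only one positive-definite solution $G_\star$, and it is the unique minimizer of $V$. A bounded sequence with only one limit point converges, so $G_t\to G_\star$. ∎

### 4.4 The convergence rate

The proof of the theorem is complete. Its two ingredients, (7) and (11), also control the speed of convergence. Put

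$$
\bar A=\sum_mp_mA_m,\qquad L=\sqrt{\lambda_{\max}(\bar A)},\qquad \kappa=L^2/\ell^2,\qquad \Delta_t=V(G_t)-V(G_\star).
$$

**Proposition 1 (Dimension-free linear rate).** *Under the assumptions of Theorem 1, for every $t\ge0$,*

$$
\Delta_{t+1}\le\Big(1-\frac1{1+4\kappa^{3/2}}\Big)\Delta_t,
\qquad
\|G_{t+1}-G_\star\|^2\le\frac{4L^3}{\ell}\,\Delta_{t+1}.
$$

*Proof sketch.* Identity (9) gives the second bound. Identity (7) gives $\Delta_{t+1}\le\|I-S(G_t)^{-1}\|\,\|G_\star-G_{t+1}\|$, and (11) gives $\|I-S(G_t)^{-1}\|\le\delta_t/\ell$. Together they bound $\Delta_{t+1}$ by $4\kappa^{3/2}\delta_t^2$, and (13) yields the contraction. Appendix A gives the complete proof.

## 5 Discussion

**Limitations.** As in the original theorem, clients solve their local problems exactly and their optimal Gram matrices are positive definite. We do not claim that the constant in Proposition 1 is sharp.

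**Perspectives.** The iterates can fall below the smallest eigenvalue of all the client matrices (Afham, 2026), which makes good uniform eigenvalue bounds difficult to obtain. Lemma 2 allows such excursions. By (10) and (13), a round that starts with smallest singular value $\sigma<\ell$ lowers $V$ by at least $(\ell-\sigma)^2$, so only finitely many rounds can start near a singular head.

**Conclusion.** Convergence of nearest-head averaging follows from a completed square, a Cauchy–Schwarz estimate and the variance identity. The same argument proves that the BW barycenter exists, is unique, and is characterized by its fixed-point equation.

## Appendix A. From the step length to a linear rate

This appendix proves Proposition 1. Fix $t\ge0$ and write $S=S(G_t)$, $X=G_{t+1}=SG_tS$ and $U_m=\Pi_m(W_t)$. For every unit vector $v$,

$$
v^\top Xv=\Big\|\sum_mp_mU_m^\top v\Big\|^2\le\sum_mp_m\|U_m^\top v\|^2=v^\top\bar Av\le L^2 .
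$$

Hence $X\preceq L^2I$. Letting $t\to\infty$ also gives $G_\star\preceq L^2I$.

*1. Quadratic growth.* Put $T_m^\star=T_m(G_\star)$ and $F_m=(T_m^\star)^{-1}T_m(X)X^{1/2}$. By (5), $F_mF_m^\top=G_\star$, so

$$
G_\star-X=(F_m-X^{1/2})F_m^\top+X^{1/2}(F_m-X^{1/2})^\top .
$$

Both $F_m$ and $X^{1/2}$ have operator norm at most $L$, which gives $\|G_\star-X\|\le2L\|F_m-X^{1/2}\|$. By (11), $T_m^\star\succeq(\ell_m/L)I$. Identity (9) at $G=G_\star$ therefore gives

$$
\Delta_{t+1}=\sum_mp_m\big\|(T_m^\star)^{1/2}(F_m-X^{1/2})\big\|^2\ \ge\ \frac{\ell}{4L^3}\,\|G_\star-X\|^2. \tag{14}
$$

This is the second claim.

*2. The gap after one round.* Apply (7) with $G=G_t$, $U=T_m^\star G_\star^{1/2}$ and $Z=S^{-1}G_\star^{1/2}$, and average over $m$. Since $\sum_mp_mT_m^\star=I$,

$$
0\le\operatorname{tr}(SG_t)-2\operatorname{tr}(S^{-1}G_\star)+\operatorname{tr}(S^{-1}G_\star)=\operatorname{tr}\big[S^{-1}(X-G_\star)\big].
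$$

As in (13), $V(X)\le\sum_mp_m\|U_m-W_{t+1}\|^2=\operatorname{tr}\bar A-\operatorname{tr}X$. By (6), $V(G_\star)=\operatorname{tr}\bar A-\operatorname{tr}G_\star$. Consequently,

$$
\Delta_{t+1}\le\operatorname{tr}(G_\star-X)\le\operatorname{tr}\big[(I-S^{-1})(G_\star-X)\big]\le\|I-S^{-1}\|\,\|G_\star-X\|. \tag{15}
$$

*3. The step length.* Let $v_1,\dots,v_C$ be an orthonormal eigenbasis of $S$, with eigenvalues $s_i>0$. Averaging (11) over $m$ gives $v_i^\top G_tv_i\ge\ell^2/s_i^2$. Thus

$$
\delta_t^2=\operatorname{tr}\big[(S-I)^2G_t\big]=\sum_i(s_i-1)^2\,v_i^\top G_tv_i\ \ge\ \ell^2\,\|I-S^{-1}\|^2. \tag{16}
$$

*4. Contraction.* Squaring (15) and inserting (14) and (16) gives $\Delta_{t+1}^2\le4\kappa^{3/2}\delta_t^2\Delta_{t+1}$. Since $\Delta_{t+1}\ge0$, this and (13) imply

$$
\Delta_{t+1}\le4\kappa^{3/2}\delta_t^2\le4\kappa^{3/2}(\Delta_t-\Delta_{t+1}).
$$

Rearranging proves the first claim. ∎
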